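\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HV}{\mathcal{H}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{The Hypervolume Indicator Hessian Matrix of Random Sets: Linear Sparsity on Convex Fronts, Exact Asymptotics, and Expected Time Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Second-order methods for hypervolume maximization rely on a Hessian matrix that is sparse and cheap to compute. Deutz, Emmerich, and Wang conjectured that its number of non-zero entries is linear in the number $n$ of points and exponential in the number $m$ of objectives. In the worst case this already fails for $m=4$. This paper proves the conjecture in expectation for independent uniform points on any convex front, without smoothness assumptions. Here a convex front is the whole lower boundary of a convex dominated region below the reference point, and it must have no facet orthogonal to an axis. The expected number of non-zero entries is at most $m^2 27^{m-1}n$. If no point of the front dominates another, it is asymptotic to $m(m-1)\bigl(1+\binom{2m-4}{m-2}\bigr)n$, whatever the shape of the front. For these samples and every fixed $m$, the hypervolume and all its derivative tensors can be computed exactly in expected time $O(n\log n)$.

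We also treat samples drawn in a $d$-dimensional decision space. For non-negative convex objectives and log-concave sampling with H\"older continuous marginal distributions of the objective values, all tensors have $O(n\log^m n)$ expected non-zero entries. For generic smooth objectives on a uniformly sampled cube with $d>\sqrt{3m}$, they have $O(n^{2(m-1)/(d-\sqrt{3m})})$. For $d=m-1$ this exponent tends to $2$ as $m$ grows, and the limit $2$ cannot be lowered.
\end{abstract}

\section{Introduction}\label{sec:intro}

\begin{table}[t]
\centering
\begin{tabular}{|l|l|l|}
\hline
Symbol & Domain or Signature & Description\\
\hline
$m$, $d$, $n$ & $\mathbb N$ & numbers of objectives ($m\ge2$), variables, and points\\
$\Y=(y^{(1)},\dots,y^{(n)})$ & $\R^{nm}$ & the points in the objective space\\
$r$, $\one$, $e_k$ & $\R^m$ & reference point, all-ones vector, unit vectors\\
$\HV$ & $\R^{nm}\to\R_{\ge0}$ & hypervolume indicator\\
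$N_k$ & $\mathbb N$ & number of non-zero entries of the $k$-th derivative of $\HV$\\
$\Gamma_j$ & $\mathbb N$ & number of Scarf sets with $j$ elements (Section~\ref{sec:caps})\\
$F$ & $\R^m\to[0,1]$ & distribution function $F(z)=\Pr(y\le z)$ of one point\\
\hline
\end{tabular}
\caption{Notation. The relations $\le$ and $<$ between vectors hold in every component.}
\end{table}

We consider the simultaneous minimization of $m$ objectives $f=(f_1,\dots,f_m)$ on a set $\mathcal X\subseteq\R^d$. A common way to approximate the Pareto front is to look for $n$ objective vectors with a large hypervolume indicator
\[
\HV(\Y)=\operatorname{vol}\bigl\{u\in\R^m\colon y^{(i)}\le u\le r\text{ for some }i\in[1..n]\bigr\}.
\]
We say that $\Y$ is in \emph{general position} if $y_k^{(1)},\dots,y_k^{(n)},r_k$ are distinct for every $k$. Near such a $\Y$, the function $\HV$ is a polynomial of degree at most $m$. Its $k$-th derivative is a tensor with $(nm)^k$ entries, of which $N_k$ are non-zero. The case $k=2$ is the Hessian matrix used by hypervolume Newton methods. By the chain rule, two points that are uncoupled in this matrix are also uncoupled in the Hessian with respect to the decision variables.

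Deutz, Emmerich, and Wang~\cite{DEW} derived the entries of the Hessian for all $m$. For $m=3$ they showed that $O(n)$ entries are non-zero and that these can be found in time $O(n\log n)$. They conjectured that for general $m$ the number of non-zero entries grows linearly in $n$ and exponentially in $m$, and they asked for efficient algorithms for more objectives and for derivatives of higher order.

The worst case gives little hope for either. Known constructions with quadratically many neighboring pairs in four dimensions~\cite{AFT} contradict the conjecture (see Section~\ref{sec:examples}). The value $\HV(\Y)$ can be computed in time $n^{m/3}\operatorname{polylog}n$~\cite{Chan}, but not in time $n^{o(m)}$ under the Exponential Time Hypothesis~\cite{Bri}; see~\cite{Emm} for a recent overview. Average-case results concern special fronts. Bringmann and Friedrich~\cite{BF} obtain expected time $O(m^{m^2/2}n+mn^2)$ for uniform points on a simplex, and Russo and Francisco~\cite{RF} give a near-linear estimate for uniform points on a plane or a sphere.

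In this work, we show that the behavior found in~\cite{DEW} for three objectives persists on average for any number of objectives, with constants that are uniform over all convex fronts. \emph{Throughout, the points are independent and identically distributed, and no coordinate has an atom.} Thus $F$ is continuous and $\Y$ is almost surely in general position. We make no claim about the dependent populations produced by an optimizer.

The proofs adapt tools from stochastic and convex geometry. The double counting in Section~\ref{sec:convex} is modeled on the proof of the difference body inequality by Rogers and Shephard~\cite{RS} and on its extension by Schneider~\cite{Sch}. Covering small caps by few larger ones is an idea from the theory of random polytopes~\cite{BL,DGG}. Our linear bound is an analogue of Dwyer's theorem on Voronoi diagrams~\cite{Dwy}.

The paper is organized as follows. Section~\ref{sec:caps} relates the non-zero derivatives to empty orthants. Section~\ref{sec:convex} proves the conjecture in expectation on convex fronts and determines the asymptotic constant. Section~\ref{sec:general} treats convex problems and generic smooth problems that are sampled in the decision space. Section~\ref{sec:alg} turns the sparsity bounds into running times. Section~\ref{sec:examples} gives examples, and Section~\ref{sec:discussion} lists the results and some open questions.

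\section{General Construction of the Derivative Tensors via Empty Caps}\label{sec:caps}

We call the orthant $\{y\colon y\le z\}$ the \emph{cap} at $z$, so that $F(z)$ is its mass. For a non-empty $\sigma\subseteq[1..n]$, let $z^\sigma$ be the componentwise maximum of the points $y^{(i)}$, $i\in\sigma$. We call $\sigma$ a \emph{Scarf set} if $z^\sigma<r$ and no point $y$ of $\Y$ satisfies $y<z^\sigma$. These sets form the Scarf complex~\cite{BPS}. Every member of a Scarf set attains the maximum in some coordinate, so $|\sigma|\le m$. The following lemma extends the description of the Hessian entries in~\cite{DEW} to all orders.

\begin{lemma}\label{lem:entries}
Let $\Y$ be in general position. The derivative $\partial^k\HV/\partial y^{(i_1)}_{l_1}\cdots\partial y^{(i_k)}_{l_k}$ is non-zero if and only if $l_1,\dots,l_k$ are distinct, $\sigma=\{i_1,\dots,i_k\}$ is a Scarf set, and $y^{(i_t)}_{l_t}=z^\sigma_{l_t}$ for all $t$.
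\end{lemma}

\begin{proof}
Points that do not satisfy $y<r$ have no effect and can be discarded. By inclusion and exclusion,
\[
\HV=\sum_{\sigma'\ne\emptyset}(-1)^{|\sigma'|+1}\prod_{l=1}^m\bigl(r_l-z_l^{\sigma'}\bigr).
\]
Near $\Y$, each factor depends on one fixed variable. Hence the derivative vanishes unless the $l_t$ are distinct and $y^{(i_t)}_{l_t}=z_{l_t}^\sigma$ for all $t$. Assume this, and let $I$ be the set of all $i\notin\sigma$ with $y^{(i)}_{l_t}<z^\sigma_{l_t}$ for all $t$. The terms that survive differentiation are those with $\sigma\subseteq\sigma'\subseteq\sigma\cup I$.

Let a bar denote deletion of the coordinates $l_1,\dots,l_k$. Up to sign, the surviving terms are the inclusion--exclusion formula for the volume of the part of the box $[\bar z^\sigma,\bar r]$ that no $\bar y^{(i)}$, $i\in I$, dominates. (For $k=m$ this volume is $1$ if $I=\emptyset$, and $0$ otherwise.) It is zero if some $i\in I$ has $y^{(i)}<z^\sigma$. Otherwise a neighborhood of the corner $\bar z^\sigma$ is not dominated, and it is positive.
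\end{proof}

A non-zero entry is determined by $\sigma$ and $(l_1,\dots,l_k)$. Therefore
\begin{equation}\label{eq:count}
\Gamma_k\le N_k\le m^k(\Gamma_1+\dots+\Gamma_k)\qquad(1\le k\le m).
\end{equation}
It remains to count Scarf sets. Let $Z_j$ be the componentwise maximum of $j$ independent points, and put
\[
P_j(\tau)=\Pr\bigl(Z_j<r\text{ and }F(Z_j)\le\tau\bigr).
\]

\begin{lemma}\label{lem:expect}
\emph{(a)} If $j\ge2$ and $P_j(\tau)\le c\,\tau^{j-1}$ for all $\tau\in(0,1]$, then $\E\Gamma_j\le cn/j$.

\emph{(b)} Let $y\ge\ell$ almost surely, and let $M$ be a non-increasing function. Suppose that for every $\tau\in(0,1]$ there is a family of at most $M(\tau)$ caps, each of mass at most $C\tau$, that covers all $z\in[\ell,r]$ with $F(z)\le\tau$. Then $\E\Gamma_j=O(M(1/n))$, with a constant depending on $j$ and $C$.
\end{lemma}

\begin{proof}
The other $n-j$ points must avoid the cap of a Scarf set, so
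\[
\E\Gamma_j\le\binom nj\,\E\bigl[(1-F(Z_j))^{n-j};\ Z_j<r\bigr].
\]
In (a), integration by parts bounds the right-hand side by $\binom nj c\int_0^1(j-1)\tau^{j-2}(1-\tau)^{n-j}\,d\tau=cn/j$. In (b), a cap that contains $Z_j$ contains all $j$ points, so $P_j(\tau)\le M(\tau)(C\tau)^j$. For $n\ge2j$ the right-hand side is then at most
\[
n^j\sum_{t=1}^nP_j(t/n)\,e^{-(t-1)/2}\le M(1/n)\sum_{t\ge1}(Ct)^je^{-(t-1)/2}.\qedhere
\]
\end{proof}

\section{Hypervolume Indicator Hessian Matrix on Convex Fronts}\label{sec:convex}

Let $D\subseteq\R^m$ be closed and convex, with $D+\R^m_{\ge0}\subseteq D$. For a convex problem, one takes the closure of $f(\mathcal X)+\R_{\ge0}^m$. Write $K(z)=\{y\in D\colon y\le z\}$. We assume that $r$ is an interior point of $D$ and that $K=K(r)$ is bounded. We call $\mathcal P=K\cap\partial D$ a \emph{convex front} if no part of it of positive area is orthogonal to a coordinate axis. This last condition only serves to exclude ties.

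A convex front may contain points that are only weakly optimal. We call it \emph{strict} if it contains no two distinct points $y\le y'$. Examples of strict fronts are $\{y\le0\colon\|y\|_q=1\}$ with $1\le q<\infty$ and $r=0$.

Put $p=m-1$, and let $\pi$ be the orthogonal projection onto $\one^\perp$. It maps $\mathcal P$ bijectively onto the convex body $\Omega=\pi(K)$. We write $|\cdot|$ for Lebesgue measure on $\one^\perp$, scaled so that $|\Omega|=1$. A random point $y\in\mathcal P$ is \emph{uniform} if $\pi(y)$ is uniform in $\Omega$. On a strict front, such points result from Pascoletti--Serafini scalarization with direction $\one$ and uniform anchors in $\Omega$. A point is \emph{$\kappa$-uniform} if $\pi(y)$ has a density on $\Omega$ whose values differ by a factor of at most $\kappa$. For instance, normalized surface area is $\sqrt m$-uniform, because the inner normals of $D$ are non-negative.

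\subsection{A bound for all convex fronts}

The caps of a convex front can have very different shapes. We avoid classifying them by showing that each small cap lies in many members of one fixed family of slightly larger caps. For $\zeta\in\one^\perp$ and $t>0$, let $U_t(\zeta)$ be the union of all caps at points $z'$ with $\pi(z')=\zeta$ and $F(z')\le t$. These caps are nested, so $U_t(\zeta)$ has mass at most $t$. By Fubini's theorem, every measurable $A\subseteq\one^\perp$ satisfies
\begin{equation}\label{eq:double}
\E\,\bigl|\{\zeta\in A\colon Z_j\in U_t(\zeta)\}\bigr|\le|A|\,t^j.
\end{equation}

\begin{lemma}\label{lem:homothety}
Let the points be uniform, let $z\in K$ and $\lambda>1$, and let $t=\lambda^pF(z)>0$. The set
\[
W=\pi\bigl(\{\lambda z-(\lambda-1)y\colon y\in K(z)\}\bigr)
\]
has measure $(\lambda-1)^pF(z)$, and $z\in U_t(\zeta)$ for all $\zeta\in W$.
\end{lemma}

\begin{proof}
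For every $z'\in\R^m$ we have $F(z')\le|\pi(K(z'))|$. Equality holds if $z'\le r$, since a point of $K(z')$ that moves in the direction $-\one$ then reaches $\mathcal P$ inside the cap. This gives the measure of $W$.

Let $z'=y+\lambda(z-y)$ with $y\in K(z)$, so that $z'\ge z$. If $u\in K(z')$, then $y+(u-y)/\lambda$ lies in $D$ by convexity, and it is at most $z$. Hence $K(z')\subseteq y+\lambda(K(z)-y)$, and $F(z')\le\lambda^pF(z)=t$.
\end{proof}

\begin{theorem}[Sparsity on convex fronts]\label{thm:convex}
For every $m\ge2$, every $n$, and $n$ independent $\kappa$-uniform points on any convex front,
\[
\E N_2\le\kappa^2m^2\,27^{m-1}\,n
\qquad\text{and}\qquad
\E N_k\le k(\kappa m)^k\bigl(11(k+1)\bigr)^{m-1}n\quad(1\le k\le m).
\]
\end{theorem}

\begin{proof}
First let the points be uniform. Fix $j\ge2$ and $\tau\in(0,1]$, and put $\lambda=1+1/j$, $t=\lambda^p\tau$, and $A=\lambda\Omega-(\lambda-1)\Omega$. A translate of $A$ lies in $\lambda(\Omega-\Omega)$. The Rogers--Shephard inequality~\cite{RS} states that $|\Omega-\Omega|\le\binom{2p}p|\Omega|$ for a convex body of dimension $p$. Hence $|A|\le(4\lambda)^p$.

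Suppose that $F(Z_j)\le\tau$. On the segment from $Z_j$ to $r$ there is a point $z\in K$ with $F(z)=\tau$. By Lemma~\ref{lem:homothety}, $Z_j\in U_t(\zeta)$ for all $\zeta$ in a subset of $A$ of measure $(\lambda-1)^p\tau$. Now Eq.~\eqref{eq:double} gives $P_j(\tau)(\lambda-1)^p\tau\le(4\lambda)^p(\lambda^p\tau)^j$, that is,
\begin{equation}\label{eq:tail}
P_j(\tau)\le b_j^{\,p}\,\tau^{j-1},\qquad b_j=4(j+1)(1+1/j)^j.
\end{equation}
This holds trivially for $\tau>1$ as well. Note that $b_2=27$ and $b_j\le11(j+1)$.

A $\kappa$-uniform density lies between $\alpha$ and $\kappa\alpha$ for some $\alpha\le1$. A cap of mass at most $\tau$ then has uniform mass at most $\tau/\alpha$, and so
\[
P_j(\tau)\le(\kappa\alpha)^jb_j^{\,p}(\tau/\alpha)^{j-1}\le\kappa^jb_j^{\,p}\tau^{j-1}.
\]
Lemma~\ref{lem:expect}(a) yields $\E\Gamma_j\le\kappa^jb_j^{\,p}n/j$. Both claims follow from $\Gamma_1\le n$ and Eq.~\eqref{eq:count}.
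\end{proof}

\subsection{The asymptotic number of non-zero entries}

For small caps on a strict front, the double counting loses nothing. This determines the constant, and it shows that exponential growth in $m$ does occur.

\begin{theorem}[Exact asymptotics]\label{thm:limit}
For independent uniform points on any strict convex front,
\[
\lim_{n\to\infty}\frac{\E N_2}{n}=m(m-1)\left(1+\binom{2m-4}{m-2}\right).
\]
\end{theorem}

\begin{proof}
The \emph{pattern} of an ordered pair $(y,y')$ of points is $S=\{k\colon y_k>y'_k\}$. Put $s=|S|$. Since the front is strict, $1\le s\le m-1$. By Lemma~\ref{lem:entries}, each point contributes $m(m-1)$ entries, and each ordered pair that forms a Scarf set contributes $s(m-s)$. We show that the expected number of such pairs with pattern $S$ is asymptotic to $\binom{m-2}{s-1}n$. This suffices, because
\[
\sum_s\binom ms s(m-s)\binom{m-2}{s-1}=m(m-1)\sum_s\binom{m-2}{s-1}^2=m(m-1)\binom{2m-4}{m-2}.
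\]

\emph{Step 1: the local limit.} Let $y(\xi)\in\mathcal P$ be the point with projection $\xi\in\Omega$. For $v\in\one^\perp$, let $z$ be the maximum of $y(\xi)$ and $y(\xi+n^{-1/p}v)$, and put $F_n(\xi,v)=nF(z)$. Put $F_n=\infty$ if $\xi+n^{-1/p}v\notin\Omega$. Let $\chi_n(\xi,v)$ be $1$ if this pair exists and has pattern $S$, and $0$ otherwise. The expected number in question equals
\begin{equation}\label{eq:integral}
(n-1)\iint\chi_n\,(1-F_n/n)^{n-2}\,d\xi\,dv.
\end{equation}

For almost every $\xi$, we have $y(\xi)<r$, and $\partial D$ has a tangent plane at $y(\xi)$. Its inner normal is positive. Indeed, if the $k$-th component were zero, then $y(\xi)+\varepsilon e_k$ would lie in $\mathcal P$ for small $\varepsilon>0$. The magnifications of $D$ about $y(\xi)$ converge to the tangent half-space, which meets every cap in a bounded set. Hence $F_n$ and $\chi_n$ converge almost everywhere to the corresponding quantities $F_\infty$ and $\chi_\infty$ of the tangent plane.

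To compute these, rescale the axes so that the plane is $\sum_ku_k=0$, with $y(\xi)$ at the origin. Measure volume on it by any $m-1$ of the coordinates. If $(0,u)$ has pattern $S$, then $u$ is negative exactly on $S$, and its positive and negative parts have the same sum $a$. The cap of the pair meets the plane in a simplex of volume $a^p/p!$. The vectors $u$ with pattern $S$ and $a\le a_0$ fill the volume
\[
\int_0^{a_0}\frac{a^{s-1}}{(s-1)!}\,\frac{a^{m-s-1}}{(m-s-1)!}\,da=\binom{m-2}{s-1}\frac{a_0^{\,p}}{p!}.
\]
Ratios of volumes do not depend on the normalization. Therefore
\begin{equation}\label{eq:flat}
\bigl|\{v\colon\chi_\infty=1,\ F_\infty\le\tau\}\bigr|=\binom{m-2}{s-1}\tau,
\qquad
\bigl|\{v\colon F_\infty\le\tau\}\bigr|=\binom{2p}p\tau,
\end{equation}
where the second identity is the sum of the first over all patterns.

\emph{Step 2: no mass escapes.} Let $\omega(t)$ be the supremum of the diameters of $K(z)$ over $z\in K$ with $F(z)\le t$. Then $\omega(t)\to0$ as $t\to0$. Otherwise compactness would give distinct $y\le z$ in $K$ with $F(z)=0$. Neither could be an interior point of $D$, contradicting strictness.

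Put $\psi(x)=\max\{0,1-x^{1/p}\}^p$, and fix $\theta\in(0,1)$. If $\theta t\le F(Z_2)<t$, apply Lemma~\ref{lem:homothety} with $z=Z_2$ and $\lambda=(t/F(Z_2))^{1/p}$. The set $W$ has measure $t\,\psi(F(Z_2)/t)$. It lies in the $\theta^{-1/p}\omega(t)$-neighborhood $A$ of $\Omega$, and $|A|\to1$ as $t\to0$. Using Eq.~\eqref{eq:double} for these pairs and Eq.~\eqref{eq:tail} for those with $F(Z_2)<\theta t$, we obtain
\[
\E\,\psi(F(Z_2)/t)\le|A|\,t+27^p\theta t.
\]
Take $t=T/n$ with $T$ fixed, and let first $n\to\infty$ and then $\theta\to0$. This gives
\[
\limsup_{n\to\infty}\iint\psi(F_n/T)\,d\xi\,dv\le T=\iint\psi(F_\infty/T)\,d\xi\,dv.
\]
The equality follows from Eq.~\eqref{eq:flat} and $\int_0^1\psi=\binom{2p}p^{-1}$. By Fatou's lemma, the integrals on the left converge to the one on the right.

\emph{Step 3: conclusion.} Where $F_n\le T/2$, the integrand in Eq.~\eqref{eq:integral} is at most $\psi(F_n/T)/\psi(1/2)$. By Step 2 and the generalized dominated convergence theorem, this part of the integral tends to $\binom{m-2}{s-1}\int_0^{T/2}e^{-\tau}d\tau$. By Eq.~\eqref{eq:tail}, the remaining part is at most $27^p\sum_{i\ge\lfloor T/2\rfloor}(i+1)e^{-i/2}$ for $n\ge4$. Letting $T\to\infty$ completes the proof.
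\end{proof}

\section{General Problems Sampled in the Decision Space}\label{sec:general}

We now let $y^{(i)}=f(x^{(i)})$ for independent random decision vectors $x^{(i)}$. The sampled set may have any dimension, and it need not fill the boundary of the dominated region. We construct the families of caps required by Lemma~\ref{lem:expect}(b).

\subsection{Convex objectives}

A probability measure $\mu$ is \emph{log-concave} if $\mu(\theta A+(1-\theta)B)\ge\mu(A)^\theta\mu(B)^{1-\theta}$ for convex sets $A,B$ and $0<\theta<1$. By Pr\'ekopa's theorem~\cite{Pre}, this holds if $\mu$ has a log-concave density on an affine subspace. Gaussian distributions are examples, and so is the uniform distribution on a convex Pareto set.

\begin{theorem}[Sparsity for convex problems]\label{thm:logconcave}
Let $f_1,\dots,f_m$ be non-negative convex functions on a convex set $\mathcal X\subseteq\R^d$, let $r=\one$, and let $x\in\mathcal X$ have a log-concave distribution. Suppose that there are $\varphi,\gamma>0$ such that $\Pr(f_k(x)\in I)\le\varphi\,\mathrm{length}(I)^\gamma$ for all $k$ and all intervals $I$. Then $\E N_k=O(n\log^mn)$ for all $k$. The constant depends only on $m$, $\varphi$, and $\gamma$.
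\end{theorem}

By the Carbery--Wright inequality~\cite{CW}, suitable $\varphi$ and $\gamma$ exist whenever the objectives are polynomials that are not constant on the support of $x$.

\begin{proof}
The sets $A(z)=\{x\in\mathcal X\colon f(x)\le z\}$ are convex, and $\theta A(z)+(1-\theta)A(z')\subseteq A(\theta z+(1-\theta)z')$. Hence $\log F$ is concave.

Fix $\tau$. If $F(r)\le\tau$, the cap at $r$ suffices. Otherwise we can move each $z$ towards $r$, so it is enough to cover the points $z\in[0,r]$ with $F(z)=\tau$. For such a $z$, choose $a_k\in(0,1]$ with $F(z-a_ke_k)=\tau/(2m)$. The box $(z-a,z]$ has mass at least $\tau/2$, and therefore $a_k\ge(\tau/2\varphi)^{1/\gamma}$.

The point $z-a/m$ is the average of the points $z-a_ke_k$, so $F(z-a/m)\ge\tau/(2m)$. Concavity of $\log F$ also gives $F(z+a/m)F(z-a/m)\le\tau^2$. Thus
\[
F(z+a/m)\le2m\tau.
\]
Let $h_k$ be the power of two in $(a_k/2m,\,a_k/m]$, and round each $z_k$ up to a multiple $\hat z_k$ of $h_k$. The cap at $\hat z$ contains $z$ and has mass at most $2m\tau$.

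It remains to count the points $\hat z$. The box $(\hat z-(2m+1)h,\hat z]$ contains $(z-a,z]$, so it has mass at least $\tau/2$. For a fixed vector $h$, no point lies in more than $(2m+1)^m$ of these boxes. Hence at most $2(2m+1)^m/\tau$ points $\hat z$ occur with this $h$. The bounds on $a_k$ leave $O(\log^m(2/\tau))$ vectors $h$. Lemma~\ref{lem:expect}(b) and Eq.~\eqref{eq:count} give the claim.
\end{proof}

\subsection{Smooth objectives without convexity}

Without convexity, distant locally optimal regions can interact, and the Hessian can have superlinearly many non-zero entries. For generic objectives, however, the exponent is controlled by the ratio $m/d$. The cube below may be a decision space or the parameter domain of a $d$-dimensional front.

\begin{theorem}[Sparsity for generic smooth problems]\label{thm:generic}
Let $\rho=\sqrt{3m}<d$, and let $g$ be an $\R^m$-valued $C^3$ map on a neighborhood of $[0,1]^d$. For almost every $m$-tuple $q$ of polynomials of degree at most two, the following holds for $f=g+q$ and uniform decision vectors in $[0,1]^d$. For every $r$ and $k$,
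\[
\E N_k=O\bigl(n^{2(m-1)/(d-\rho)}\bigr),
\]
with a constant depending on $f$ and $r$.
\end{theorem}

We first bound how degenerate a critical point can be. Let $\Phi$ be a face of the cube, possibly the cube itself, and let $\nabla_\Phi$ be the gradient along $\Phi$. Let $T\subseteq[1..m]$ with $1\le|T|\le\dim\Phi+1$, and let $\Delta_T$ be the simplex of weight vectors on $T$. On $\Phi\times\Delta_T$, define
\[
G(x,w)=\Bigl(\sum_{k\in T}w_k\nabla_\Phi f_k(x),\ (f_k(x))_{k\in T}\Bigr).
\]

\begin{lemma}\label{lem:corank}
For almost every $q$ and all $\Phi$ and $T$, the set $\{(x,w)\colon\|G(x,w)-(0,z_T)\|\le Ch\}$ can be covered by $O(h^{-\rho})$ balls of radius $h$. For each fixed $C$, this holds uniformly in $z_T\in\R^T$ and $h\in(0,1]$.
\end{lemma}

\begin{proof}
Put $s=|T|$ and $c=\dim\Phi-s+1\ge0$. Consider a point $(x,w)$ at which the first component of $G$ vanishes. Let $J$ be the Jacobian of $(f_k)_{k\in T}$ along $\Phi$, and let $H$ be the Hessian of $\sum w_kf_k$ along $\Phi$. Let $\ker J^\top$, which contains $w$, have dimension $\alpha+1$. Let $\beta$ be the nullity of the quadratic form $H$ restricted to $\ker J$. The kernel of $DG$ consists of the pairs $(u,\eta)$ with
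\[
\textstyle\sum_k\eta_k=0,\qquad Ju=0,\qquad Hu+J^\top\eta=0.
\]
Here $u$ lies in the null space of the restricted form. So the kernel has dimension at most $\alpha+\beta$.

The matrices $J$ of rank $s-\alpha-1$ have codimension $(\alpha+1)(c+\alpha)$. Given $J$, the vector $w$ ranges over at most $\alpha$ dimensions. Given $J$ and $w$, nullity $\beta$ imposes $\beta(\beta+1)/2$ conditions on the second derivatives. Hence the second-order Taylor data of $(f_k|_\Phi)_{k\in T}$ at $x$ lie in a semialgebraic set of codimension at least
\[
(\alpha+1)(c+\alpha)-\alpha+\beta(\beta+1)/2\ \ge\ c+\alpha^2+\beta^2/2.
\]
The polynomials $(q_k|_\Phi)_{k\in T}$ are a $C^1$ function of $x$ and these Taylor data, and they range over a space of the same dimension as the data. If the codimension exceeds $\dim\Phi=c+s-1$, they therefore lie in a null set. So for almost every $q$ we always have $\alpha^2+\beta^2/2\le m$. The Cauchy--Schwarz inequality gives $\alpha+\beta\le\sqrt{3m}=\rho$.

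Near each such point $(x,w)$, the map $G$ together with at most $\rho$ linear functions is thus an immersion, and hence bi-Lipschitz. The covering bound holds in this neighborhood. Finitely many such neighborhoods cover the compact zero set of the first component of $G$. Outside them, that component is bounded away from zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
For almost every $q$, each $\nabla f_k$ is non-zero almost everywhere by Fubini's theorem, so no coordinate has an atom. Let $h\le1/3$ be the reciprocal of an integer. We claim that, uniformly in $z$,
\begin{equation}\label{eq:doubling}
F(z+h^2\one)\le3^dF(z)+O(h^{d-\rho}).
\end{equation}
Let $L$ bound the norms of the gradients and Hessians of the $f_k$, and put $R=\sqrt d+1$. Write $A(z)=\{x\in[0,1]^d\colon f(x)\le z\}$. Divide the cube into cells of side $h$, and consider a cell $Q$ that meets $A(z+h^2\one)$. Let $\Phi$ be the intersection of the facets of the cube that $Q$ touches, or the whole cube if there are none. Let $x_0$ be a vertex of $Q$ in $\Phi$.

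Call $k$ \emph{active} if $f_k(x_0)\ge z_k-LRh$. An active $k$ satisfies $|f_k(x_0)-z_k|=O(h)$. An inactive $k$ satisfies $f_k<z_k$ within distance $Rh$ of $x_0$. If no index is active, then $Q\subseteq A(z)$. Otherwise there are two cases.

Suppose that the convex hull of the vectors $\nabla_\Phi f_k(x_0)$, $k$ active, has distance at least $(LR+1)h$ from the origin. Then some unit vector $u$ parallel to $\Phi$ satisfies $\nabla f_k(x_0)\cdot u\le-(LR+1)h$ for all active $k$. The translate $Q+hu$ stays in the cube, and $\nabla f_k\cdot u\le-h$ within distance $Rh$ of $x_0$. So translation by $hu$ lowers each active objective by at least $h^2$ on $Q$, and it maps $Q\cap A(z+h^2\one)$ into $A(z)$. The image lies in the $3^d$ cells around $Q$. Together with the cells that have no active index, all these cells contribute at most $3^dF(z)$.

Suppose instead that the distance is smaller. By Carath\'eodory's theorem, there are a set $T$ of at most $\dim\Phi+1$ active indices and a $w\in\Delta_T$ with $\|G(x_0,w)-(0,z_T)\|=O(h)$. By Lemma~\ref{lem:corank}, there are $O(h^{-\rho})$ such cells, each of volume $h^d$. This proves Eq.~\eqref{eq:doubling}.

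Given $\tau$, take $h=1/\lceil3\tau^{-1/(d-\rho)}\rceil$, and let $\ell$ be a lower bound of $f$. Round each $z\in[\ell,r]$ with $F(z)\le\tau$ up to the grid $h^2\mathbb Z^m$. By Eq.~\eqref{eq:doubling}, the resulting cap has mass at most $C\tau$ for a constant $C$. Among the grid points of $[\ell,r+\one]$ with $F\le C\tau$, keep the maximal ones. Each line parallel to $e_1$ contains at most one of them, so there are $O(h^{-2(m-1)})$. Lemma~\ref{lem:expect}(b) and Eq.~\eqref{eq:count} complete the proof.
\end{proof}

\begin{theorem}[Lower bound for smooth problems]\label{thm:lower}
Let $m=m_1+\dots+m_j$ with $1\le m_i\le d+1$, and let $r=2\cdot\one$. There is a non-empty $C^2$-open set of maps $f\colon[0,1]^d\to\R^m$ such that, for uniform decision vectors and every $f$ in this set whose coordinates have no atoms,
\[
\E N_j=\Omega(n^{\gamma}),\qquad\gamma=\sum_{i=1}^j\frac{2(m_i-1)}{d+m_i-1}.
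\]
\end{theorem}

\begin{proof}
Split $[1..m]$ into sets $S_i$ of size $m_i$. Choose closed balls $B_1,\dots,B_j$ of radius $\eta$ such that the concentric balls $B_i'$ of radius $2\eta$ are disjoint and lie in the cube. Choose affinely independent points $a_k$, $k\in S_i$, within distance $\eta/10$ of the center of $B_i$. Let $\chi_i$ be a smooth function that is $0$ on each $B_l$ with $l\ne i$, and $1$ outside the balls $B'_l$ with $l\ne i$. Put
\[
g_k(x)=\chi_i(x)\bigl(1+\|x-a_k\|^2\bigr)\qquad(k\in S_i),
\]
and let $f$ be sufficiently $C^2$-close to $g$. At every point outside the balls $B_i$, some objective exceeds $1+\eta^2/2$. On $B_i$, the objectives outside $S_i$ are below $1/2$. Those in $S_i$ are above $1/2$, are strongly convex, and have affinely independent gradients.

Fix $i$, and write $S=S_i$ and $s=m_i$. For $w\in\Delta_S$ with all $w_k\ge1/(2s)$, let $x_w$ minimize $\sum w_kf_k$ on $B_i$. This point lies close to the convex hull of the $a_k$. For small $\delta>0$, put
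\[
E_w=\{x\in B_i\colon f_k(x)\le f_k(x_w)+\delta\text{ for all }k\in S\}.
\]
On $E_w$, all objectives are below $1+\eta^2/4$. The Jacobian $J$ of $f_S$ at $x_w$ has rank $s-1$. So $E_w$ contains a box with $s-1$ sides of order $\delta$ and $d-s+1$ sides of order $\sqrt\delta$. For a suitable $\delta=\Theta(n^{-2/(d+s-1)})$, its volume is at least $1/n$.

Since $x_w$ is a minimizer, $\|f_S(x)-f_S(x_w)\|_\infty\le2s\delta$ on $E_w$. The map $w\mapsto f_S(x_w)$ has derivative $-JH^{-1}J^\top$, where $H$ is the Hessian of $\sum w_kf_k$. By affine independence of the gradients, this map is an immersion. We can therefore select $\Omega(\delta^{-(s-1)})$ pairwise disjoint sets $E_w$.

There are $\Omega(n^\gamma)$ ways to pick one selected set in each ball. For each choice, the probability that all $j$ sets contain a sample is bounded below by a positive constant. In that event, take from the $i$-th set the sample with the smallest value of $\sum_{k\in S_i}f_k$. No sample in $B_i$ is better in all objectives of $S_i$, and no sample outside the balls lies below the maximum of the $j$ chosen points. So these points form a Scarf set. Different choices give different Scarf sets, and Eq.~\eqref{eq:count} applies.
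\end{proof}

For $d>\sqrt{3m}$, a partition into $\lceil\sqrt m\rceil$ nearly equal parts gives $\gamma\ge2(m-\lceil\sqrt m\rceil)/(d+\sqrt m)$. Hence, for the total number of non-zero entries of all tensors, the exponent in Theorem~\ref{thm:generic} is best possible up to a factor that tends to $1$ as $m\to\infty$ and $d/\sqrt m\to\infty$. For $d=m-1$, both exponents tend to $2$.

\section{Computation of the Hypervolume and All Its Derivatives}\label{sec:alg}

The algorithm combines the update rule for local upper bounds of Klamroth, Lacour, and Vanderpooten~\cite{KLV}, the box decomposition of~\cite{KRSV,LKF}, and the conflict lists of Clarkson and Shor~\cite{CS}. It needs no knowledge of the front or of the distribution. We include the short proofs, and we count arithmetic operations and comparisons at unit cost.

Discard all points that do not satisfy $y<r$, and fix a vector $\ell$ strictly below $r$ and all remaining points. The $k$-th \emph{sentinel} is obtained from $\ell$ by replacing $\ell_k$ with $r_k$. A \emph{corner} is a tuple $c=(c^1,\dots,c^m)$ of points and sentinels such that $c^k_k>c^l_k$ for all $l\ne k$. Its \emph{apex} is $z=(c_1^1,\dots,c_m^m)$, and its \emph{conflicts} are the points $y<z$. The \emph{root} is the corner formed by the sentinels. Alg.~\ref{alg:split} is started at the root with the list of all remaining points.

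\begin{algorithm}[t]
\caption{Enumeration of the corners without conflicts}\label{alg:split}
\textbf{Procedure:} \textsc{Split}$(c,\Lambda)$\;
\textbf{Input:} a corner $c$ and the list $\Lambda$ of its conflicts, in the order of sampling\;
\lIf{$\Lambda$ is empty}{output $c$ and \textbf{return}}
$y\leftarrow$ first point of $\Lambda$\;
\For{$k=1,\dots,m$}{
\If{$y_k>c^l_k$ for all $l\ne k$}{
$c'\leftarrow c$ with $c^k$ replaced by $y$\;
\textsc{Split}$(c',(u\in\Lambda\colon u_k<y_k))$\;
}}
\end{algorithm}

\begin{lemma}\label{lem:split}
Alg.~\ref{alg:split} visits exactly the corners whose points precede all their conflicts, and it visits each of them once. In a neighborhood of $\Y$,
\begin{equation}\label{eq:boxes}
\HV=\prod_{k=1}^m(r_k-\ell_k)-\sum_{c\text{ output}}(c^1_1-\ell_1)\prod_{k=2}^m\Bigl(c^k_k-\max_{l<k}c^l_k\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
By induction, the points of each visited corner precede its conflicts. Conversely, let $c$ be such a corner other than the root, with apex $z$ and last point $y=c^k$. Consider the $k$-th sentinel and the points $u$ that precede $y$ and satisfy $u_l<z_l$ for all $l\ne k$. Let $u$ be the one with the smallest $k$-th coordinate. Then $u_k>y_k$, since no conflict of $c$ precedes $y$. Replacing $y$ with $u$ gives a corner whose first conflict is $y$. It is the only corner from which $c$ can be generated, and it is visited once by induction on the index of the last point.

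For Eq.~\eqref{eq:boxes}, take a non-dominated $u\in(\ell,r)$ that shares no coordinate with a point. For $k=1,\dots,m$ in turn, raise its $k$-th coordinate until it reaches that of a point or sentinel $c^k$ that is smaller in all other coordinates. The result is the apex of a corner $c$ without conflicts, and the original $u$ satisfies $c^l_k<u_k<c^k_k$ for all $l<k$. Conversely, let $c$ have no conflicts, and let $u$ satisfy these inequalities and $\ell_1<u_1<c^1_1$. Then the process finds $c^k$ in step $k$, since an earlier obstacle would be a conflict. So, up to a null set, the boxes in Eq.~\eqref{eq:boxes} partition the non-dominated part of $[\ell,r]$. The corners depend only on the order of the coordinates, which is constant near $\Y$.
\end{proof}

\begin{theorem}[Expected time complexity]\label{thm:time}
The value $\HV(\Y)$ and all non-zero entries of its derivative tensors of all orders can be computed in expected time
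\begin{enumerate}
\item $(\kappa m)^{O(m)}\,n\log n$ under the assumptions of Theorem~\ref{thm:convex};
\item $O(n\log^{m+1}n)$ under the assumptions of Theorem~\ref{thm:logconcave};
\item $O(n\log n+n^{2(m-1)/(d-\sqrt{3m})})$ under the assumptions of Theorem~\ref{thm:generic}.
\end{enumerate}
\end{theorem}

\begin{proof}
Each product in Eq.~\eqref{eq:boxes} expands into at most $2^m$ monomials. We differentiate them and add the results with equal indices, using radix sort. Up to a factor $m^{O(m)}$, the total time is thus $n$ plus the sum of $1+|\Lambda|$ over all calls.

Call a corner \emph{alive at time $t$} if its points, but none of its conflicts, are among the first $t$ samples. Let $V_t$ be the expected number of these corners, and let $W_t$ be the expected sum of the masses of their caps. Apart from the root, every visited corner is \emph{created} at some time $t$, meaning that it is alive at time $t$ and contains $y^{(t)}$. By symmetry among the first $t$ samples, the corners created at time $t$ have expected number at most $mV_t/t$ and expected total list length at most $nmW_t/t$.

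Now $W_t$ is also the expected number of corners that cease to be alive at time $t+1$. Except for the root, each of them was created at a time at most $t$. Hence
\[
\sum_{t=1}^nW_t/t\le1+m\sum_{t=1}^nV_t/t^2,
\]
and the expected time is at most $m^{O(m)}n\bigl(1+\sum_{t\le n}V_t/t^2\bigr)$.

The points of a corner other than the root that is alive at time $t$ form a Scarf set of the first $t$ samples. This set and the positions of the sentinels determine the corner. So $V_t\le1+2^m\sum_j\E\Gamma_j$, evaluated for $t$ points. Inserting the bounds from Theorems~\ref{thm:convex}, \ref{thm:logconcave}, and~\ref{thm:generic} gives the three claims.
\end{proof}

\section{Examples}\label{sec:examples}

The following examples illustrate the constants and the role of the assumptions.

\begin{itemize}
\item \emph{Example 1: entries per point.} The limit in Theorem~\ref{thm:limit} grows like $m^{3/2}4^m$. Its first values are:
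\begin{center}
\begin{tabular}{|l|rrrrrr|}
\hline
$m$&2&3&4&5&6&8\\
\hline
$\lim\E N_2/n$&4&18&84&420&2130&51800\\
\hline
\end{tabular}
\end{center}

\item \emph{Example 2: three objectives.} The value $18$ shows that the constant in the bound $12n-6$ of~\cite[Theorem 3]{DEW} is too small, although the linear order is correct. For a direct check, take $(1,4,2)$, $(2,1,4)$, $(4,2,1)$, $(3,3,3)$ and $r=(5,5,5)$. All four points and all six pairs are Scarf sets, so $N_2=4\cdot6+6\cdot4=48>42$.

\item \emph{Example 3: randomness is needed.} Let $m=4$ and $r=2\cdot\one$. Consider points in general position of the two forms
\[
(1+t,\,1-t,\,u,\,v)\quad\text{and}\quad(u,\,v,\,1+t,\,1-t),\qquad|t|,|u|,|v|<1/4.
\]
Any two points of different forms are a Scarf set. With $n/2$ points of each form, $N_2\ge2n^2$. If $v=-u$ throughout, all points lie on the linear front $\sum_ky_k=2$.

\item \emph{Example 4: convexity is needed.} With the same $r$, let
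\[
D=\bigl\{y\colon\textstyle\sum_ky_k\ge0,\ \max\{y_1+y_2,\,y_3+y_4\}\ge2\bigr\}.
\]
Both families of Example 3 occupy parts of $\partial D$ of positive area. For uniform points on the part of $\partial D$ below $r$, two points from different families are almost surely a Scarf set. So $\E N_2=\Omega(n^2)$. Generic smoothness does not restore linearity either: Theorem~\ref{thm:lower} with $m=2+3$ and $d=4$ gives $\E N_2=\Omega(n^{16/15})$.

\item \emph{Example 5: logarithms are needed in Theorem~\ref{thm:logconcave}.} Let $m=2d$, let $x$ be uniform in $[0,1]^d$, and let $f(x)=(x_1,1-x_1,\dots,x_d,1-x_d)$. A pair is a Scarf set exactly if the box it spans contains no other sample. This box has volume at most $1/n$ with probability $\Omega(n^{-1}\log^{d-1}n)$. Hence $\E N_2=\Omega(n\log^{m/2-1}n)$, as in the count of maximal empty boxes in~\cite{DJ}.
\end{itemize}

\section{Discussion and Outlook}\label{sec:discussion}

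The sparsity conjecture of~\cite{DEW} is false in the worst case, but it holds on average on convex fronts. For independent samples, we have shown the following.
\begin{enumerate}
\item For uniform points on a convex front in the sense of Section~\ref{sec:convex}, the expected number of non-zero Hessian entries is at most $m^227^{m-1}n$. The derivative tensors of all higher orders also have linear expected size (Theorem~\ref{thm:convex}).
\item If the front is strict, the expected number of entries per point tends to a limit that depends only on $m$ and is of order $m^{3/2}4^m$ (Theorem~\ref{thm:limit}).
\item For non-negative convex objectives under log-concave sampling with H\"older continuous marginals, all tensors have near-linear expected size (Theorem~\ref{thm:logconcave}).
\item For generic smooth objectives on a uniformly sampled cube, the largest exponent is $(2+o(1))m/d$ as $m\to\infty$ and $d/\sqrt m\to\infty$ (Theorems~\ref{thm:generic} and~\ref{thm:lower}).
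\item A single algorithm computes all tensors in these settings. For uniform points on a convex front, it takes expected time $O(n\log n)$ for every fixed $m$ (Theorem~\ref{thm:time}).
\end{enumerate}
Several questions remain open.
\begin{enumerate}
\item Is the limit in Theorem~\ref{thm:limit} an upper bound on $\E N_2/n$ for every $n$ and every convex front? This would replace the base $27$ in Theorem~\ref{thm:convex} with $4$.
\item Is Example 5 extremal in Theorem~\ref{thm:logconcave}, so that the right exponent of the logarithm is $\lfloor m/2\rfloor-1$?
\item Do hypervolume-optimal sets on arbitrary convex fronts have sparse Hessians? Our arguments use independence and do not apply to these sets or to the iterates of a Newton method.
\end{enumerate}

\begin{thebibliography}{KRSV08}
\bibitem[AFT99]{AFT} G.~Agnarsson, S.~Felsner, and W.~T. Trotter. The maximum number of edges in a graph of bounded dimension, with applications to ring theory. \emph{Discrete Math.} 201, 1999.
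\bibitem[BF13]{BF} K.~Bringmann and T.~Friedrich. Parameterized average-case complexity of the hypervolume indicator. \emph{GECCO}, 2013.
\bibitem[BL88]{BL} I.~B\'ar\'any and D.~G. Larman. Convex bodies, economic cap coverings, random polytopes. \emph{Mathematika} 35, 1988.
\bibitem[BPS98]{BPS} D.~Bayer, I.~Peeva, and B.~Sturmfels. Monomial resolutions. \emph{Math. Res. Lett.} 5, 1998.
\bibitem[Bri13]{Bri} K.~Bringmann. Bringing order to special cases of Klee's measure problem. arXiv:1301.7154, 2013.
\bibitem[Cha13]{Chan} T.~M. Chan. Klee's measure problem made easy. \emph{FOCS}, 2013.
\bibitem[CS89]{CS} K.~L. Clarkson and P.~W. Shor. Applications of random sampling in computational geometry, II. \emph{Discrete Comput. Geom.} 4, 1989.
\bibitem[CW01]{CW} A.~Carbery and J.~Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. \emph{Math. Res. Lett.} 8, 2001.
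\bibitem[DEW22]{DEW} A.~H. Deutz, M.~T.~M. Emmerich, and H.~Wang. The hypervolume indicator Hessian matrix: Analytical expression, computational time complexity, and sparsity. arXiv:2211.04171, 2022.
\bibitem[DGG13]{DGG} O.~Devillers, M.~Glisse, and X.~Goaoc. Complexity analysis of random geometric structures made simpler. \emph{SoCG}, 2013.
\bibitem[DJ13]{DJ} A.~Dumitrescu and M.~Jiang. Maximal empty boxes amidst random points. \emph{Combin. Probab. Comput.} 22, 2013.
\bibitem[Dwy91]{Dwy} R.~A. Dwyer. Higher-dimensional Voronoi diagrams in linear expected time. \emph{Discrete Comput. Geom.} 6, 1991.
\bibitem[Emm26]{Emm} M.~T.~M. Emmerich. On the arithmetic complexity of hypervolume indicator computation and Klee's measure problem: Lower bounds via reduction from the permanent. arXiv:2612.01636, 2026.
\bibitem[KLV15]{KLV} K.~Klamroth, R.~Lacour, and D.~Vanderpooten. On the representation of the search region in multi-objective optimization. \emph{European J. Oper. Res.} 245, 2015.
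\bibitem[KRSV08]{KRSV} H.~Kaplan, N.~Rubin, M.~Sharir, and E.~Verbin. Efficient colored orthogonal range counting. \emph{SIAM J. Comput.} 38, 2008.
\bibitem[LKF17]{LKF} R.~Lacour, K.~Klamroth, and C.~M. Fonseca. A box decomposition algorithm to compute the hypervolume indicator. \emph{Comput. Oper. Res.} 79, 2017.
\bibitem[Pr\'e71]{Pre} A.~Pr\'ekopa. Logarithmic concave measures with application to stochastic programming. \emph{Acta Sci. Math. (Szeged)} 32, 1971.
\bibitem[RF14]{RF} L.~M.~S. Russo and A.~P. Francisco. Quick hypervolume. \emph{IEEE Trans. Evol. Comput.} 18, 2014.
\bibitem[RS57]{RS} C.~A. Rogers and G.~C. Shephard. The difference body of a convex body. \emph{Arch. Math.} 8, 1957.
\bibitem[Sch70]{Sch} R.~Schneider. Eine Verallgemeinerung des Differenzenk\"orpers. \emph{Monatsh. Math.} 74, 1970.
\end{thebibliography}

\end{document}
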